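# An Algebraic Proof of the Spectral Region Theorem for 4-Cycle Stochastic Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the $4\times4$ row-stochastic matrices supported on a directed 4-cycle with self-loops. Their nonreal eigenvalues are known to be exactly the numbers $a+ib$ with $b\ne0$, $a\ge0$, $a+|b|\le1$ and $(a^2+b^2+a)^2+2a^2-b^2\ge0$. Earlier proofs pass to angles and optimize a convex logarithmic sum in two regimes. We give a short, self-contained proof, including the converse and the attainment of both boundary arcs, that uses neither angles nor optimization. The quartic inequality follows from two coefficients of the characteristic polynomial and two one-line estimates. The same coefficients produce the matrices that attain the quartic boundary. When all diagonal entries lie in $(0,1)$, the argument also gives the strict inequalities conjectured by Ran and Teng.

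## 1. Introduction

Restricting the transitions of a Markov chain restricts its eigenvalues. Even with four states, the resulting region can have a boundary that is hard to recognize from the matrix. Ran and Teng (2024) [1] found such a case: for chains that either stay in place or advance along a 4-cycle, they conjectured that a particular quartic curve bounds the nonreal eigenvalues on the left.

Verbeken, Vagenende, Guerry, Algaba and Ginis (2026) [2] determined this region in a case study of proof development with a language model. The four-cycle result is also the subject of a paper by Vagenende, Verbeken, Algaba and Guerry [3], and Verbeken and Ginis [4] extended it to cycles of every length. These proofs solve a trigonometric optimization problem and then convert the answer into a polynomial condition. Since the problem and the answer are both polynomial, it is natural to look for a direct route between them.

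We give one here. The quartic is a simple combination of the second and third elementary symmetric functions of the diagonal entries, and its sign can be read from that combination.

Section 2 recalls the problem and the earlier method. Section 3 states and proves the theorem. Section 4 compares the proofs and describes the limits of the argument.

## 2. Mathematical Background

### 2.1 Stochastic Eigenvalue Regions

Let $K_n$ be the set of all eigenvalues of $n\times n$ row-stochastic matrices. Dmitriev and Dynkin (1946) [5] determined $K_n$ for small $n$, and Karpelevich (1951) [6] did so for all $n$. In particular, the bound $a+|b|\le1$ for $a+ib\in K_4$ is classical. A prescribed zero pattern can give a smaller region, which these results do not identify.

### 2.2 The Conjecture of Ran and Teng

For $\alpha,\beta,\gamma,\delta\in[0,1]$, put

$$
A(\alpha,\beta,\gamma,\delta)=
\begin{pmatrix}
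\alpha&1-\alpha&0&0\\
0&\beta&1-\beta&0\\
0&0&\gamma&1-\gamma\\
1-\delta&0&0&\delta
\end{pmatrix},
\qquad A_L(\alpha)=A(\alpha,0,0,0),
$$

and let

$$
G(a,b)=(b^2+a^2+a)^2+2a^2-b^2 .
$$

Conjecture 20 of [1], as stated in [2], says that if all four parameters lie in $(0,1)$, then every nonreal eigenvalue $a+ib$ satisfies $a>0$ and $G(a,b)>0$. Ran and Teng also identified $A_L$ as the family that produces the curve $G=0$.

### 2.3 The Trigonometric Proofs

The proof in [2] follows a method that its authors attribute to Dmitriev and Dynkin. For $\lambda$ in the upper half-plane, it replaces the parameters by the arguments of $\lambda-\alpha,\dots,\lambda-\delta$. The eigenvalue equation then says that these angles sum to $2\pi$ and that a convex function of them vanishes. Jensen's inequality gives the minimum of this function. Its supremum is infinite if

$$
3\operatorname{Arg}\lambda+\operatorname{Arg}(\lambda-1)\le2\pi,
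$$

and is otherwise given by Karamata's inequality. Each regime needs a separate calculation to relate it to $G$.

Verbeken and Ginis [4] simplify the convex function and replace Karamata's inequality by maximization over a simplex. The two regimes remain, both in their proof and in their membership criterion [4, Proposition 3.1 and Corollary 1.2]. According to their account, on which we rely for [3], that paper uses the same angular method.

### 2.4 Contribution

The theorem is known, and our contribution is the proof. Its main new step is the identity (6) together with the estimates (7) and (8). No earlier result on eigenvalue regions is assumed.

Several ingredients come from elsewhere. The product equation and the two boundary families appear in [2], with $A_L$ going back to [1]. Filling the region along rays from $1$, with three equal diagonal entries, is done in [4, Eq. (2.1) and Corollary 6.3]. Step 3 proves the classical bound $a+|b|\le1$ for our family by the standard numerical-range argument; see [7] for the use of numerical ranges with Markov generators.

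## 3. The Theorem and Its Proof

### 3.1 Stating the Theorem

**Theorem (Spectral region of the 4-cycle family).** *Let $\alpha,\beta,\gamma,\delta\in[0,1]$, and let $\lambda=a+ib$ with $b\neq0$ be an eigenvalue of $A(\alpha,\beta,\gamma,\delta)$. Then:*

1. $0\le a\le1$;
2. $a+|b|\le1$;
3. $G(a,b)\ge0$.

*Conversely, every nonreal $\lambda=a+ib$ satisfying conditions 1–3 is an eigenvalue of $A(\alpha,\beta,\gamma,\delta)$ for some $\alpha,\beta,\gamma,\delta\in[0,1)$. One may take $\beta=\gamma=\delta$.*

*The boundary arcs are attained as follows.*

- *Each point of $C_R=\{1-x+ix:0\le x\le1\}$ is an eigenvalue of the matrix with $\alpha=\beta=\gamma=\delta=1-x$.*
- *The set $C_L=\{a+ib:a\ge0,\ b\ge0,\ G(a,b)=0\}$ is an arc joining $i$ to $0$. Its nonzero points are exactly the eigenvalues in the open upper half-plane of the matrices $A_L(\alpha)$, $\alpha\in[0,1)$. Its endpoint $0$ is an eigenvalue of $A_L(1)$.*

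This contains both formulations in [2]: the one in its Section 3.2, with parameters in $[0,1]$, and the one in its Appendix D, with parameters in $[0,1)$. In the latter, the real endpoints of the two arcs are to be read as limits.

### 3.2 The Strategy

A nonreal eigenvalue $\lambda$ determines three roots $1,\lambda,\bar\lambda$ of the characteristic polynomial. The coefficients of $X^2$ and $X$ are linear in the fourth root, and eliminating that root gives $G$. For necessity, we compare these two coefficients. For attainment, we choose the fourth root so that both vanish, and then average the resulting matrix with the identity.

### 3.3 The Proof

**1) The characteristic polynomial, written in two ways.** Write $A=A(\alpha,\beta,\gamma,\delta)$ and set

$$
S=\alpha+\beta,\qquad P=\alpha\beta,\qquad T=\gamma+\delta,\qquad Q=\gamma\delta,
$$

and $d=(1-\alpha)(1-\beta)(1-\gamma)(1-\delta)$. Expansion along the first column gives

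$$
\det(XI-A)=(X^2-SX+P)(X^2-TX+Q)-d. \tag{1}
$$

For any complex number $\lambda=a+ib$, set

$$
r=a^2+b^2,\qquad s=r+2a,\qquad k=1+2a .
$$

Then $(X-1)(X-\lambda)(X-\bar\lambda)=X^3-kX^2+sX-r$. Hence the monic quartic with roots $1,\lambda,\bar\lambda,\mu$ is

$$
X^4-(k+\mu)X^3+(s+k\mu)X^2-(r+s\mu)X+r\mu. \tag{2}
$$

Substituting $b^2=r-a^2$ in the definition of $G$ gives

$$
G(a,b)=4a^2+2ar-r(1-r)=s^2-kr. \tag{3}
$$

In Steps 2–4, $\lambda$ is a nonreal eigenvalue of $A$.

**2) The real part: $0\le a\le1$.** The numbers $f=(\lambda-\alpha)(\lambda-\beta)$ and $g=(\lambda-\gamma)(\lambda-\delta)$ are nonzero, and $fg=d$ by (1). Thus $d>0$, all four parameters are less than $1$, and $g$ is a positive multiple of $\bar f$. Since

$$
\operatorname{Im}f=b(2a-S),\qquad \operatorname{Im}g=b(2a-T),
$$

the number $T-2a$ is a positive multiple of $2a-S$. So $2a$ lies between $S$ and $T$. Exchanging the pairs $(\alpha,\beta)$ and $(\gamma,\delta)$ does not change (1), so we may assume

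$$
0\le S\le2a\le T\le2. \tag{4}
$$

This proves condition 1.

**3) The right boundary: $a+|b|\le1$.** Let $\Pi=A(0,0,0,0)$ be the cyclic shift and let $D=\operatorname{diag}(1-\alpha,1-\beta,1-\gamma,1-\delta)$, so that $I-A=D(I-\Pi)$. The matrix $\Pi$ is unitary with eigenvalues $1,i,-1,-i$. Let $Av=\lambda v$ with $v\neq0$, and let $c_0,\dots,c_3$ be the coordinates of $v$ in a corresponding orthonormal eigenbasis of $\Pi$. Then

$$
(1-\lambda)\,v^*D^{-1}v=v^*(I-\Pi)v=(1-i)|c_1|^2+2|c_2|^2+(1+i)|c_3|^2. \tag{5}
$$

On the right, the real part is at least the absolute value of the imaginary part. Since $v^*D^{-1}v>0$, we get $1-a\ge|b|$, which is condition 2.

The matrix with all parameters equal to $1-x$ is $(1-x)I+x\Pi$. It has the eigenvalue $1-x+ix$, so $C_R$ is attained.

**4) The quartic inequality: $G\ge0$.** Since $A$ is real and row-stochastic, $1,\lambda,\bar\lambda$ are three distinct eigenvalues. Let $\mu$ be the fourth. Comparing the coefficients of $X^2$ and $X$ in (1) and (2) gives

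$$
e_2:=P+Q+ST=s+k\mu,\qquad e_3:=PT+QS=r+s\mu .
$$

Eliminating $\mu$ and using (3), we obtain

$$
G(a,b)=se_2-ke_3=(r+2a)\,e_2-(1+2a)\,e_3. \tag{6}
$$

We bound $e_3$ twice. From $P\le S^2/4$ and $S\le2a$,

$$
e_3\le S\left(\tfrac14ST+Q\right)\le2a\left(\tfrac14ST+Q\right). \tag{7}
$$

The parameters lie in $[0,1]$, so $T\le2$, $P\le S/2$ and $Q\le T/2$. Applying these three bounds to the three terms in order gives

$$
e_3=\tfrac12PT+\tfrac12PT+QS\le P+\tfrac34ST. \tag{8}
$$

Adding $2a$ times (8) to (7) yields $(1+2a)e_3\le2a\,e_2$. By (6),

$$
G(a,b)\ge r\,e_2\ge0. \tag{9}
$$

This is condition 3.

**5) The left boundary.** By (3), the equation $G=0$ reads

$$
4a^2+2ar=r(1-r).
$$

If $a\ge0$, it forces $0\le r\le1$. For each such $r$ it has exactly one solution $a\ge0$, namely $a=\tfrac14\bigl(\sqrt{4r-3r^2}-r\bigr)$. This solution satisfies $4a^2\le r$, so $b=\sqrt{r-a^2}$ is real, and positive when $r>0$. Thus $r\in[0,1]$ parametrizes $C_L$ as an arc from $0$ to $i$.

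Now let $\lambda=a+ib$ be any nonreal number with $a\ge0$ and $G(a,b)=0$. Then $0<r\le1$, and so $0<s\le k$. Choose $\mu=-s/k$. We have $s+k\mu=0$ and $r+s\mu=-G(a,b)/k=0$, so (2) becomes

$$
X^4-\alpha X^3-\frac{rs}{k},\qquad\text{where }\alpha:=k+\mu .
$$

Since $1$ is a root, $1-\alpha=rs/k\in(0,1]$. The polynomial is therefore $X^3(X-\alpha)-(1-\alpha)$, the characteristic polynomial of $A_L(\alpha)$. Hence $\lambda$ is an eigenvalue of $A_L(\alpha)$ with $\alpha\in[0,1)$.

In the other direction, $A_L(\alpha)$ has $e_2=e_3=0$, so its nonreal eigenvalues satisfy $G=0$ by (6) and $a\ge0$ by (4). Finally, $A_L(1)$ has characteristic polynomial $X^3(X-1)$ and so has the eigenvalue $0$.

**6) Every point of the region is attained.** Let $\lambda=a+ib$ be nonreal and satisfy conditions 1–3. Then $a<1$, and the ray from $1$ through $\lambda$ meets the imaginary axis at $ih$, where $h=b/(1-a)$ and $0<|h|\le1$. We have

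$$
G(0,h)=h^4-h^2\le0\le G(a,b).
$$

By the intermediate value theorem, $G$ vanishes at some point $\lambda_0$ of the closed segment from $ih$ to $\lambda$. This point is nonreal and has nonnegative real part. By Step 5, it is an eigenvalue of $A_L(\alpha_0)$ for some $\alpha_0\in[0,1)$.

Since $\lambda$ lies between $\lambda_0$ and $1$, we can write $\lambda=t+(1-t)\lambda_0$ with $t\in[0,1)$. Thus $\lambda$ is an eigenvalue of

$$
tI+(1-t)A_L(\alpha_0)=A\bigl(t+(1-t)\alpha_0,\ t,\ t,\ t\bigr), \tag{10}
$$

and all four parameters lie in $[0,1)$. ∎

### 3.4 The Strict Inequalities

**Corollary.** *The nonreal eigenvalues of the matrices $A(\alpha,\beta,\gamma,\delta)$ with all parameters in $(0,1)$ are exactly the numbers $a+ib$ with $b\ne0$, $a>0$, $a+|b|\le1$ and $G(a,b)>0$. In particular, the conjecture of Section 2.2 holds.*

*Proof.* Positive parameters give $S>0$ and $e_2>0$. Hence $a>0$ by (4) and $G(a,b)>0$ by (9), while $a+|b|\le1$ is condition 2. Conversely, if $G(a,b)>0$ in Step 6, then $\lambda_0\ne\lambda$. So $t>0$, and all parameters in (10) lie in $(0,1)$. ∎

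## 4. Discussion

### 4.1 What Has Been Simplified

The table compares the arguments part by part.

| Part | Proof in [2] | Proof in [4] | Present proof |
|---|---|---|---|
| Setup | Angles and a convex logarithmic function | The same, with a simpler function | Two expansions of the characteristic polynomial |
| $a\ge0$ | Sum of arguments | Sum of arguments | Signs of two imaginary parts |
| Right boundary | Jensen's inequality | Jensen's inequality | Identity (5) |
| $G\ge0$ | Two regimes, Karamata's inequality, comparison of radicals, a sextic factorization | Two regimes, a maximum over a simplex, conversion to a polynomial sign test | Identity (6) and estimates (7), (8) |
| Left boundary | Equality case of the optimization, or solving for $\alpha$ and factoring its imaginary part | Equality case of the optimization | The choice $\mu=-s/k$ |
| Converse | Range of the convex sum in both regimes | The same, and also radial filling | Radial filling alone |

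The main saving is in Step 4. The authors of [2] report that much of their verification effort went into their Lemma 4, which shows that $G\le0$ forces the regime with a finite maximum. Here there are no regimes, so that lemma has no counterpart. Step 4 also proves more than the sign of $G$: by (9), every nonreal eigenvalue satisfies

$$
G(a,b)\ge|\lambda|^2(\alpha\beta+\alpha\gamma+\alpha\delta+\beta\gamma+\beta\delta+\gamma\delta).
$$

Consequently, a nonreal eigenvalue can lie on $G=0$ only if at most one diagonal entry is nonzero.

### 4.2 Limitations

The argument is specific to order four. Step 2 splits the diagonal into two pairs, and Step 4 uses that only one eigenvalue remains after $1,\lambda,\bar\lambda$. We do not reprove the classification for general cycle lengths in [4].
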